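# Two-Layer Neural Networks Are Nearly Convex After a Change of Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk of a two-layer neural network is convex in the distribution of its neurons and non-convex in its weights. Does this non-convexity belong to the landscape, or to the coordinates in which we draw it? If better coordinates exist, how many neurons do they require, and can they be fixed before the labels are known?

We prove that one smooth, global change of coordinates brings the risk of a network with $N$ neurons within $O((D_*/N)^{1/3})$ of a convex function, uniformly over all weights and all bounded targets. The effective dimension $D_*$ is at most of the order of the input dimension $d$ for standard bounded units. The exponent $1/3$ is optimal. For sigmoidal units and Gaussian inputs, the best possible error vanishes if and only if $N/d\to\infty$. In particular, a uniformly small perturbation of the risk has exactly one critical point. The main tool is a strengthening of the Shapley–Folkman lemma, from the image of a summation map to the map itself.

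## 1 Introduction

A two-layer network with weights $\boldsymbol\theta=(\theta_1,\dots,\theta_N)\in(\mathbb R^D)^N$ computes the function
$$\hat y(\boldsymbol\theta)=\frac1N\sum_{i=1}^N\phi(\theta_i),\qquad \phi(\theta)=\sigma_*(\,\cdot\,;\theta).$$
We fix the law of the input $x$ and view $\hat y(\boldsymbol\theta)$ as an element of $\mathcal H=L^2(\mathbb P_x)$. Up to an additive constant, the population risk for the square loss is
$$R_N^f(\boldsymbol\theta)=\|\hat y(\boldsymbol\theta)-f\|^2,$$
where $f(x)=\mathbb E\{y\,|\,x\}$ is the *target*. We work under the following normalization.

*Boundedness assumption.* The map $\phi:\mathbb R^D\to\mathcal H$ is continuous, $\|\phi(\theta)\|\le1$ for all $\theta$, and $\|f\|\le2$.

The risk is a convex functional of the empirical distribution of the $\theta_i$ [B+05]. Mei, Montanari and Nguyen [MMN18] showed that the minimum of this functional is within $O(1/N)$ of that of $R_N^f$. They also showed that stochastic gradient descent (SGD) follows its Wasserstein gradient flow once $N\gg D$. They stressed that convexity does not make this flow converge to an optimum: neurons move continuously, so mass cannot jump between regions, and the flow can be trapped. This leaves a question about the function $R_N^f$ itself.

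> Are there coordinates on weight space, independent of the target, in which the finite-width risk is convex up to a small uniform error?

Earlier work establishes several consequences that such coordinates would have. One line of work concerns optimal values. The Shapley–Folkman lemma [Sta69] bounds duality gaps of separable problems [AE76], including multi-branch networks [ZSS19]. Regularized ReLU training on a finite sample has the same value as a convex program when the width exceeds the sample size [PE20].

A second line concerns paths. Spurious valleys disappear, and sublevel sets become connected, at widths comparable to the sample size [VBB19, Ngu19]. For the population risk, barriers are $O(N^{-1/d})$ for regularized ReLU networks ([FB17]; see also [Bat26]). They are small between dropout-stable networks [K+19], and $O(\sqrt{\log N/N})$ between outputs of small-step SGD [SM20]. Convexity after a reparametrization is used as a hypothesis in optimization [FHH23], but we know of no result that establishes it, even approximately, on the whole weight space of these networks.

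We answer the question positively and determine the optimal error in the worst case. After an informal overview, we state the results for specific activations and then in general. All proofs are in the Supplementary Information (SI).

### 1.1 An informal overview

Define the *non-convexity* $\delta_N$ as the infimum of all $\delta$ with the following property. There are a convex set $\Omega\subseteq\mathbb R^{ND}$ and a homeomorphism $\Phi:\Omega\to(\mathbb R^D)^N$ such that every target $f$ admits a convex function $g_f$ with
$$g_f\le R_N^f\circ\Phi\le g_f+\delta\quad\text{on }\Omega.\tag{1}$$

Some error must be allowed, since a homeomorphism preserves local minima. The new coordinates must also break the symmetry between neurons. If permutations acted affinely on $\Omega$, averaging over them would give a near-optimal network whose neurons all coincide.

Our construction of $\Phi$ has three steps.

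First, we compress. If $m$ random linear measurements of a network are known, the network is determined to accuracy $\sqrt{D_*/m}$. It therefore suffices to turn these measurements into coordinates.

Second, we bring every network to a normal form without changing its measurements by much. A vector of prices $\lambda\in\mathbb R^m$ tells each neuron which point of a finite dictionary to occupy. A neuron that is indifferent between two points may lie between them, where we have no control of its output. We give each neuron generic private preferences, so that at any prices at most $m$ neurons are indifferent. Neurons join this scheme one at a time, while the prices adjust to preserve the measurements. The requirement that neurons move continuously thus costs only $O(m/N)$.

Third, we turn this deformation into a bijection. We set aside $m+1$ neurons to serve as a memory and a clock, again at cost $O(m/N)$.

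Balancing $\sqrt{D_*/m}$ against $m/N$ gives the exponent $1/3$. The lower bounds come from the Borsuk–Ulam theorem, because coordinates satisfying (1) allow good weights to be chosen continuously in the target.

## 2 Examples

Throughout, $C$ denotes a universal constant.

### 2.1 Sigmoidal units

Let $x\in\mathbb R^d$, $\theta=(w,b)$ and $\sigma_*(x;\theta)=\sigma(\langle w,x\rangle+b)$, where $\sigma$ is continuous and non-decreasing, with limits $\pm1$ at $\pm\infty$. This covers $\tanh$ and, after normalization, the piecewise linear sigmoid of [MMN18]. The weights are not assumed to be bounded.

**Theorem 1.** *For every law of $x$, we have $\delta_N\le C(d/N)^{1/3}$. If $x\sim\mathsf N(0,I_d)$ and $d\ge2$, then also*
$$\delta_N\ge\frac12\min\Big(1,\frac{d-1}N\Big).$$

For Gaussian inputs, then, $\delta_N\to0$ exactly when $N/d\to\infty$. The condition $N\gg D$ of [MMN18] was later removed from the approximation of SGD [MMM19]. For the present question it cannot be removed.

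### 2.2 ReLU units and finite samples

The domain of $\theta$ may be replaced by any set diffeomorphic to $\mathbb R^D$. Take $\sigma_*(x;\theta)=a\max(\langle w,x\rangle+b,0)$ with $(a,w,b)$ in the open unit ball, and let $x$ be centered with covariance at most $I_d$. Theorem 3 below again gives $\delta_N\le C(d/N)^{1/3}$.

The empirical risk is the case in which $x$ is uniform on $n$ points. The preceding upper bounds do not depend on $n$. In addition, Theorem 3 gives $\delta_N\le Cn/N$ for every activation satisfying the boundedness assumption.

### 2.3 An activation that attains the bound

**Theorem 2.** *Let $576\le D\le N\le2^D$. There are a law of $x$ and an activation with $|\sigma_*|\le1$ such that*
$$\frac1{12}\Big(\frac DN\Big)^{1/3}\le\delta_N\le C\Big(\frac DN\Big)^{1/3}.$$
*The activation is smooth in $\theta$, its first two derivatives have norm at most $C$, and it is constant outside a ball of radius $18$.*

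The two lower bounds use only that $\Phi$ is continuous and onto. They remain true if $\Omega$ is allowed to have arbitrarily large dimension.

## 3 General results

Let $U(\theta,\theta')=\langle\phi(\theta),\phi(\theta')\rangle$ be the interaction kernel of [MMN18], and let $(X_\theta)$ be the centered Gaussian process with covariance $U$. The *effective dimension* is
$$D_*=1+\big(\mathbb E\sup_\theta X_\theta\big)^2.$$
Write $\mathcal K$ for the convex hull of $\phi(\mathbb R^D)$. For a bounded linear map $P:\mathcal H\to\mathbb R^m$, set
$$\gamma(P)=\sup\{\|z-z'\|:\ z,z'\in\mathcal K,\ Pz=Pz'\}.$$

**Theorem 3.** *Fix such a $P$, and let $\varepsilon=\gamma(P)+112(m+8)/N$. There are an open convex set $\Omega\subseteq\mathbb R^{ND}$ and a $C^\infty$ diffeomorphism $\Phi:\Omega\to(\mathbb R^D)^N$ with the following properties.*

*(a) For every finite convex combination $\sum_j\mu_j\omega_j$ of points of $\Omega$,*
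$$\Big\|\hat y\Big(\Phi\Big(\sum_j\mu_j\omega_j\Big)\Big)-\sum_j\mu_j\,\hat y(\Phi(\omega_j))\Big\|\le\varepsilon.$$

*(b) For every convex $L$-Lipschitz functional $\mathcal R:\mathcal K\to\mathbb R$, there is a convex $g$ on $\Omega$ with*
$$g\le\mathcal R\circ\hat y\circ\Phi\le g+L\varepsilon.$$

*In particular, $\delta_N\le6\varepsilon$. If $D_*<\infty$, one can choose $P$ so that $\varepsilon\le C(D_*/N)^{1/3}$.*

Part (a) says that averaging any number of networks in the new coordinates reproduces their ensemble with a single network of the same width. Part (b) covers all convex Lipschitz losses with the same $\Phi$.

**Corollary 1.** *Let $\varepsilon$ be as in Theorem 3, and let $f$ be any target.*

*(a) For every $u>\inf R_N^f$, there is an open set $O$ diffeomorphic to $\mathbb R^{ND}$ with*
$$\{R_N^f<u\}\subseteq O\subseteq\{R_N^f<u+6\varepsilon\}.$$

*(b) There is a smooth function $\widetilde R$ on $(\mathbb R^D)^N$ with $\sup|\widetilde R-R_N^f|\le4\varepsilon$ whose only critical point is a non-degenerate global minimum.*

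Thus each sublevel set can be contracted to a point at a cost of $6\varepsilon$ in risk. This removes holes of every dimension, whereas results on paths concern connected components.

### 3.1 A Shapley–Folkman theorem for maps

The Shapley–Folkman lemma says that a sum of $N$ sets of diameter one in $\mathbb R^m$ lies within distance $m$ of its convex hull. Theorem 3 rests on the stronger fact that the summation map lies within $O(m)$ of a coordinate projection.

**Theorem 4.** *Let $|\cdot|$ be a norm on $\mathbb R^m$, let $p:\mathbb R^D\to\mathbb R^m$ be continuous with image of diameter at most $1$, and let $N\ge m+2$. There are a bounded open convex set $Y\subseteq\mathbb R^m$ and a $C^\infty$ diffeomorphism*
$$\Phi=(\Phi_1,\dots,\Phi_N):Y\times\mathbb R^{ND-m}\to(\mathbb R^D)^N$$
*such that, for all $(\xi,v)$,*
$$\Big|\sum_{i=1}^Np(\Phi_i(\xi,v))-\xi\Big|\le14(m+8).$$

The use of generic costs to leave few summands undecided is related to [UB16]. The passage from a deformation to a diffeomorphism adapts the stabilization idea of Mazur [Maz61] and the engulfing idea of Stallings [Sta62]. Chapman and Ferry [CF79] approximate controlled homotopy equivalences by homeomorphisms in general. We need an error that does not grow with the dimension $ND$, so we give a direct construction.

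### 3.2 Families with few parameters

Without any condition on the dimension, the convexity inequality still holds along suitable paths. These paths can be chosen continuously over families with few parameters.

**Theorem 5.** *Let $\mathcal M$ be a closed smooth manifold of dimension $k\ge0$, let $\boldsymbol\theta^0,\boldsymbol\theta^1:\mathcal M\to(\mathbb R^D)^N$ be continuous, and fix a target $f$. There is a homotopy $(\boldsymbol\theta^t)_{t\in[0,1]}$ between them such that, everywhere on $\mathcal M$,*
$$R_N^f(\boldsymbol\theta^t)\le(1-t)R_N^f(\boldsymbol\theta^0)+tR_N^f(\boldsymbol\theta^1)+\frac{28(k+10)}N.$$

For $k=0$, the barrier between any two networks is $O(1/N)$, whatever the dimension. Under the boundedness assumption, this improves on the population rates quoted in the introduction.

## 4 Discussion and future directions

Once $N\gg D_*$, the convexity of the mean field risk survives at finite width, up to a change of coordinates and a small error. Traps such as those of [MMN18] persist, and they may lie far above the optimum. Corollary 1 shows that they are shallow and can all be removed at once.

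These results do not give an efficient algorithm. The construction uses a dictionary that may be exponentially large, and we have no useful bounds on the derivatives of $\Phi$.

Two questions remain open. (i) For sigmoids with Gaussian inputs, the threshold is sharp, but we only locate the rate between $d/N$ and $(d/N)^{1/3}$. (ii) Our lower bounds use a family of targets. We do not know whether coordinates adapted to a single target can achieve a dimension-free error. Theorem 5 rules out obstructions carried by spheres of dimension $o(N)$.

# Supplementary information

## 5 Notations

- $\|\cdot\|$ is the norm of $\mathcal H$, and $\|\cdot\|_2$ is the Euclidean norm. The open Euclidean unit ball of $\mathbb R^m$ is $\mathsf B$.
- An *embedding* is an injective smooth local diffeomorphism between open subsets of a Euclidean space. Its image is open.
- An *isotopy* is a jointly smooth family $(e_s)_{s\in[0,1]}$ of embeddings. We concatenate isotopies after making them stationary near their endpoints.
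- If $J:W\to W'$ is an embedding and $T$ is a compactly supported diffeomorphism of $W$, we extend $JTJ^{-1}$ by the identity. The result is a compactly supported diffeomorphism of $W'$.
- The Borsuk–Ulam theorem states that a continuous map $\mathbb S^r\to\mathbb R^k$, with $k\le r$, takes equal values at some antipodal pair. In particular, an odd map has a zero.

## 6 General results: Proof of Theorem 4

Translate so that $0\in p(\mathbb R^D)$, and scale the Euclidean structure of $\mathbb R^m$ so that $|\cdot|\le\|\cdot\|_2$. Using a partition of unity, replace $p$ by a smooth map within $1/N$ of it, with values in the convex hull of $p(\mathbb R^D)$. This changes the sum by at most $1$. The new image still has diameter at most $1$, and $|p|\le1$.

Put
$$n=N-m-1,\qquad\mathcal C=\operatorname{conv}p(\mathbb R^D),\qquad Y=n\mathcal C+\mathsf B,\qquad\Delta=m+8.$$
In this section $\boldsymbol\theta\in(\mathbb R^D)^n$, and $S(\boldsymbol\theta)=\sum_{i\le n}p(\theta_i)$.

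### 6.1 Prices

**Lemma 6.1.** *There are $r\in(0,1]$ and smooth maps $a_i(t,\zeta)\in\mathbb R^D$ and $q_i(t,\zeta)\in\mathcal C$, for $i\le n$ and $(t,\zeta)\in[0,1]^n\times\mathbb R^m$, such that:*

*(i) If $\zeta\in(\sum_it_i)\mathcal C+\mathsf B$, then $|\sum_it_iq_i(t,\zeta)-\zeta|\le5$.*

*(ii) For each $(t,\zeta)$, all but at most $m$ indices $i$ satisfy*
$$|p(\theta)-q_i(t,\zeta)|\le1/n\quad\text{whenever}\quad\|\theta-a_i(t,\zeta)\|_2\le r.$$

*Proof.* Choose $\vartheta_1,\dots,\vartheta_M$ so that the points $p_l=p(\vartheta_l)$ form a Euclidean $1/n$-net of $p(\mathbb R^D)$. Choose $r\le1$ so that $|p(\theta)-p_l|\le1/(2n)$ whenever $\|\theta-\vartheta_l\|_2\le2r$.

For $c\in\mathbb R^{n\times M}$ and $\lambda\in\mathbb R^m$, define
$$\Lambda_i(\lambda)=\log\sum_le^{\langle\lambda,p_l\rangle+c_{il}},\qquad\pi_{il}(\lambda)=e^{\langle\lambda,p_l\rangle+c_{il}-\Lambda_i(\lambda)}.$$
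Set $a_i=\sum_l\pi_{il}\vartheta_l$ and $q_i=\sum_l\pi_{il}p_l=\nabla\Lambda_i$.

**Step 1. Choice of $c$.** Take any $m+1$ distinct indices $i$, and for each a pair $l_i\ne l_i'$. As $\lambda$ varies, the vector $(\langle\lambda,p_{l_i}-p_{l_i'}\rangle)_i$ stays in a proper subspace of $\mathbb R^{m+1}$. For generic $c$, the vector $(c_{il_i}-c_{il_i'})_i$ lies outside that subspace, for each of the finitely many choices. Scaling $c$ makes all these distances exceed any given $\Gamma$ in the sup norm.

Hence, for every $\lambda$, all but at most $m$ indices $i$ have scores $\langle\lambda,p_l\rangle+c_{il}$ that are pairwise more than $\Gamma$ apart. For such an $i$, some $l$ has $\pi_{il}\ge1-Me^{-\Gamma}$. If $\Gamma$ is large, then $\|a_i-\vartheta_l\|_2\le r$ and $|q_i-p_l|\le1/(2n)$. So (ii) holds however $\lambda$ is chosen.

**Step 2. Choice of $\lambda$.** Let $\lambda(t,\zeta)$ minimize
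$$\sum_it_i\Lambda_i(\lambda)+\frac\kappa2\|\lambda\|_2^2-\langle\lambda,\zeta\rangle,$$
where $\kappa>0$ is fixed below. The objective is strongly convex, so $\lambda(t,\zeta)$ is smooth and satisfies $\sum_it_iq_i-\zeta=-\kappa\lambda$.

Put $h(\lambda)=\max_l\langle\lambda,p_l\rangle$. Under the hypothesis of (i),
$$\langle\lambda,\zeta\rangle\le\Big(\sum_it_i\Big)h(\lambda)+2\|\lambda\|_2,\qquad\Lambda_i(\lambda)-\Lambda_i(0)\ge h(\lambda)-2\|c\|_\infty-\log M.$$
Comparing the minimizer with $\lambda=0$ gives $\frac\kappa2\|\lambda\|_2^2\le2\|\lambda\|_2+C_1$, where $C_1=n(2\|c\|_\infty+\log M)$. Choose $\kappa$ with $\kappa C_1\le5/2$. Then $\kappa\|\lambda\|_2\le5$, which proves (i). ∎

### 6.2 Two embeddings

We consider two spaces, each with a *readout* in $\mathbb R^m$:

- $A=(\mathbb R^D)^n\times\mathbb R^m$, where the readout of $(\boldsymbol\theta,u)$ is $S(\boldsymbol\theta)$;
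- $B=(\mathbb R^D)^n\times Y$, where the readout of $(\boldsymbol v,\xi)$ is $\xi$.

A map *has shift at most $s$* if it changes the readout of every point by at most $s$ in the norm $|\cdot|$.

**Lemma 6.2.** *There are embeddings $F:A\to B$ and $G:B\to A$ such that $G$ has shift at most $\Delta$. Moreover, each of $GF$ and $FG$ is joined to the identity by an isotopy of maps of shift at most $\Delta$.*

*Proof.* On any Euclidean space, let
$$\psi(v)=\frac{rv}{\sqrt{1+\|v\|_2^2}},\qquad\psi_s=(1-s)\,\mathrm{id}+s\psi.$$
The Jacobian of $\psi_s$ is positive definite for $s\in[0,1]$, so $\psi_s$ is an embedding. Also $\|\psi\|_2<r$. For $t\in[0,1]^n$, define
$$F_t(\boldsymbol\theta,u)=\Big(\boldsymbol\theta,\ \sum_it_ip(\theta_i)+\psi(u)\Big),\qquad G_t(\boldsymbol\theta,\zeta)=\Big(\big(\psi_{t_i}(\theta_i)+t_ia_i(t,\zeta)\big)_{i\le n},\ \zeta\Big).$$
Each map fixes one block of variables and embeds the other, so each is an embedding of $A$ into itself. Let $F=F_{\mathbf 1}$, whose image lies in $B$, and let $G=G_{\mathbf 1}|_B$.

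Under $G$, neuron $i$ lands within $r$ of $a_i(\mathbf 1,\xi)$. By Lemma 6.1, the shift of $G$ is at most $m+1+5=m+6$.

**The isotopy on $A$.** First use $(\boldsymbol\theta,u)\mapsto(\boldsymbol\theta,\psi_s(u))$, which has shift zero and ends at $G_{\mathbf 0}F_{\mathbf 0}$. Then use $G_tF_t$, raising the coordinates of $t$ from $0$ to $1$ one at a time.

Write $G_tF_t(\boldsymbol\theta,u)=(\boldsymbol\theta',\zeta)$, and put $y_i=(1-t_i)p(\theta_i)+t_iq_i(t,\zeta)\in\mathcal C$. The difference $|p(\theta_i')-y_i|$ is always at most $1$. It is zero if $t_i=0$. Among indices with $t_i=1$, it is at most $1/n$ with at most $m$ exceptions. At most one $t_i$ is fractional. Therefore
$$|S(\boldsymbol\theta')-S(\boldsymbol\theta)|\le(m+2)+\Big|\sum_it_iq_i-\zeta\Big|+|\psi(u)|\le m+8.$$

**The isotopy on $B$.** First use
$$(\boldsymbol v,\xi)\mapsto\big((\psi_s(v_i)+sa_i(\mathbf 1,\xi))_i,\ \xi\big).$$
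It has shift zero in $B$ and ends at $(\boldsymbol\theta,\xi):=G(\boldsymbol v,\xi)$. Then compose this map with the embeddings
$$(\boldsymbol\theta,\xi)\mapsto\big(\boldsymbol\theta,\ \psi_s(\xi)+sS(\boldsymbol\theta)\big).$$
The new second block is $(1-s)\xi+s\,(S(\boldsymbol\theta)+\psi(\xi))$. It lies in the convex set $Y$ and is within $m+7$ of $\xi$. At $s=1$ we obtain $FG$. ∎

### 6.3 The clock

We next extend these isotopies to diffeomorphisms while controlling the shift at every point. This uses one extra coordinate, which the readout ignores.

**Lemma 6.3.** *Let $W$ be $A$ or $B$. Let $(e_s)$ be an isotopy of $W$ with $e_0=\mathrm{id}$ and all shifts at most $\Delta$. For every compact $K\subseteq W\times\mathbb R$, there is a compactly supported diffeomorphism $T$ of $W\times\mathbb R$, of shift at most $2\Delta$, that equals $e_1\times\mathrm{id}$ on $K$.*

*Proof.* Let $K\subseteq K_0\times[-\ell,\ell]$ with $K_0$ compact. Take a smooth $\alpha:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\ell]$ and to $1$ on $[\ell+1,\infty)$. Then $J(w,\tau)=(e_{\alpha(\tau)}(w),\tau)$ is an embedding.

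Flows of compactly supported multiples of $\partial_\tau$ give compactly supported diffeomorphisms $V,V'$ that change only $\tau$ and act as follows:

- $V$ adds $2\ell+1$ to $\tau$ on $K_0\times[-\ell,\ell]$;
- $V'$ subtracts $2\ell+1$ from $\tau$ on $e_1(K_0)\times[\ell+1,3\ell+1]$.

The map $T=V'\circ(JVJ^{-1})$ equals $e_1\times\mathrm{id}$ on $K$. A point moved by $JVJ^{-1}$ goes from some $(e_s(w),\tau)$ to some $(e_{s'}(w),\tau')$, with the same $w$. Its readout therefore changes by at most $2\Delta$. Finally, $V'$ has shift zero. ∎

### 6.4 From embeddings to a diffeomorphism

Let $\bar A=A\times\mathbb R$ and $\bar B=B\times\mathbb R$. Extend $F$ and $G$ by the identity on the last coordinate.

**Lemma 6.4.** *Let $K\subseteq\bar A$ and $L\subseteq\bar B$ be compact, with $G(L)\subseteq K$. There is a compactly supported diffeomorphism $Q$ of $\bar A$, of shift at most $6\Delta$, that fixes $G(L)$ pointwise and satisfies $K\subseteq QG(\bar B)$.*

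*Proof.* Lemmas 6.2 and 6.3 give a diffeomorphism $T$ of $\bar A$ equal to $GF$ on $K$, and a diffeomorphism $T'$ of $\bar B$ equal to $FG$ on $L$. Set
$$Q=T^{-1}\circ(GT'G^{-1}).$$
Its shift is at most $2\Delta+(\Delta+2\Delta+\Delta)$.

For $b\in L$ we have $G(b)\in K$, so $QG(b)=T^{-1}GFG(b)=G(b)$. Also $QG(\bar B)=T^{-1}G(\bar B)$. This set contains $K$, because $T(K)=GF(K)\subseteq G(\bar B)$. ∎

We now apply this lemma infinitely often, arranging that each point feels at most two of the corrections. Start with $L_0=\emptyset$. For $k\ge1$, choose in order:

1. a compact $K_k\subseteq\bar A$ containing $G(L_{k-1})$, the supports of $Q_1,\dots,Q_{k-1}$, and the ball of radius $k$ about the origin;
2. the diffeomorphism $Q_k$ given by Lemma 6.4 for $(K_k,L_{k-1})$;
3. a compact $L_k\subseteq\bar B$ whose interior contains $L_{k-1}$, the set $(Q_kG)^{-1}(K_k)$, and the $k$-th set of a fixed compact exhaustion of $\bar B$.

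The embeddings $\Psi_k=Q_1\cdots Q_kG$ satisfy $\Psi_k=\Psi_{k-1}$ on $L_{k-1}$. They therefore define an embedding $\Psi:\bar B\to\bar A$, equal to $\Psi_k$ on $L_k$.

The maps $Q_1,\dots,Q_{k-1}$ preserve $K_k$, since it contains their supports. Hence $\Psi(L_k)\supseteq K_k$. Thus $\Psi$ is onto, and so it is a diffeomorphism.

To bound its shift, let $b\in L_k\setminus L_{k-1}$ with $k\ge3$. By injectivity, $\Psi(b)\notin\Psi(L_{k-1})$, and hence $\Psi(b)\notin K_{k-1}$. So $Q_1,\dots,Q_{k-2}$ all fix $\Psi(b)$, which gives
$$\Psi(b)=Q_{k-1}Q_kG(b).$$
On $L_2$ we have $\Psi=Q_1Q_2G$. In both cases the shift is at most $13\Delta$.

Finally, the last $m+1$ neurons have at least $m+1$ coordinates. We may therefore identify $(\mathbb R^D)^N$ with $\bar A\times\mathbb R^{(m+1)(D-1)}$. Let $\Phi=\Psi\times\mathrm{id}$, whose domain is $Y\times\mathbb R^{ND-m}$ after reordering coordinates. The last neurons contribute at most $m+1$ to the sum, and smoothing $p$ contributed at most $1$. The total error is at most $13\Delta+m+2\le14\Delta$. ∎

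## 7 General results: Convexity

### 7.1 Proof of Theorem 3

Let $\mathcal D=\mathcal K-\mathcal K$. After composing $P$ with a projection and decreasing $m$, we may assume that $P\mathcal D$ spans $\mathbb R^m$. If $m=0$ or $N<m+2$, then $\varepsilon\ge\operatorname{diam}\mathcal K$, and we take $\Phi=\mathrm{id}$ and $g=\inf\mathcal R$.

Otherwise, let $|\cdot|$ be the gauge of $P\mathcal D$, which is a norm. We claim that
$$\|h\|\le\gamma(P)+4|Ph|\qquad\text{for all }h\in\mathcal D.\tag{2}$$
Indeed, for $\tau>|Ph|$ there is $h'\in\tau\mathcal D$ with $Ph'=Ph$. Then $h-h'\in(1+\tau)\mathcal D\cap\ker P$, so $\|h\|\le(1+\tau)\gamma(P)+2\tau$. Since $\gamma(P)\le2$, the claim follows.

Apply Theorem 4 to $p=P\phi$, and rescale $Y$ by $1/N$. On $\Omega=Y\times\mathbb R^{ND-m}$ we obtain
$$|P\hat y(\Phi(\xi,v))-\xi|\le\tau_0:=14(m+8)/N.\tag{3}$$

**Part (a).** The difference $h$ in the statement belongs to $\mathcal D$, and (3) gives $|Ph|\le2\tau_0$. By (2), $\|h\|\le\gamma(P)+8\tau_0\le\varepsilon$.

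**Part (b).** Define a convex Lipschitz function on $\mathbb R^m$ by
$$g(\xi)=\inf_{z\in\mathcal K}\big\{\mathcal R(z)+4L|Pz-\xi|\big\}-4L\tau_0.$$
Let $z_0=\hat y(\Phi(\xi,v))$. Taking $z=z_0$ gives $g(\xi)\le\mathcal R(z_0)$. For every $z\in\mathcal K$, (2) and (3) give
$$\mathcal R(z_0)\le\mathcal R(z)+L\gamma(P)+4L|Pz-\xi|+4L\tau_0.$$
Hence $\mathcal R(z_0)\le g(\xi)+L\varepsilon$. The functional $z\mapsto\|z-f\|^2$ is $6$-Lipschitz on the unit ball, so $\delta_N\le6\varepsilon$.

**Choice of $P$.** We use the low $M^*$ estimate [PT86], following the proof in [Ver15]. Put $\mathsf w=\mathbb E\sup_\theta X_\theta<\infty$. By Sudakov's inequality, $\phi(\mathbb R^D)$ is totally bounded. So there is a finite-rank orthogonal projection $\Pi$ with $\|h-\Pi h\|\le m^{-1/2}$ on $\mathcal D$.

Let $Z_1,\dots,Z_m$ be independent standard Gaussian vectors in the range of $\Pi$, and set $Ph=(\langle Z_i,h\rangle)_{i\le m}$. Symmetrization and the contraction principle give
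$$\mathbb E\sup_{h\in\mathcal D}\Big\{\sqrt{2/\pi}\,\|\Pi h\|-\frac1m\sum_i|\langle Z_i,h\rangle|\Big\}\le\frac2{\sqrt m}\,\mathbb E\sup_{h\in\mathcal D}\langle Z_1,h\rangle\le\frac{4\mathsf w}{\sqrt m}.$$
Some realization therefore satisfies $\gamma(P)\le(1+\sqrt{8\pi}\,\mathsf w)/\sqrt m\le6\sqrt{D_*/m}$. Take $m=\lceil D_*^{1/3}N^{2/3}\rceil$. ∎

### 7.2 Proof of Corollary 1

Let $g$ be the function just constructed for the square loss. For (a), take $O=\Phi(\Omega\cap\{g<u\})$, the image of a non-empty open convex set.

For (b), fix a small $\eta>0$. The function $\max(g,\inf_Yg+\eta)$ is convex, Lipschitz, and constant near some $\xi_0\in Y$. Mollifying gives a smooth convex $g_1$ that is within $2\eta$ of $g$ on $Y$ and still constant near $\xi_0$. Define
$$\widetilde R(\Phi(\xi,v))=3\varepsilon+g_1(\xi)+\eta\|\xi-\xi_0\|_2^2+\frac{\eta\|v\|_2^2}{1+\|v\|_2^2}.$$
Its only critical point is $(\xi_0,0)$, a non-degenerate global minimum. Since $Y$ is bounded, $|\widetilde R-R_N^f|\le4\varepsilon$ for small $\eta$. In the trivial case of Section 7.1, where $g$ is constant, omit the variable $\xi$. ∎

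### 7.3 Proof of Theorem 5

We first interpolate using fractional neurons. We then round them by a walk that nearly preserves linear constraints, in the spirit of [BF81]. The next lemma lets us take each step continuously over a family.

**Lemma 7.1.** *Let $\mathsf M(b)$ be a continuous family of symmetric $N\times N$ matrices, indexed by a compact subset of a smooth $(k+1)$-manifold. Suppose each has at least $k+2$ negative eigenvalues. Then there is a continuous unit vector $\nu(b)$ with $\nu^{\mathsf T}\mathsf M\nu<0$.*

*Proof.* By compactness, the lowest $k+2$ eigenvalues are at most $-3\eta$ for some $\eta>0$. Take a smooth family $\mathsf M'$ within $\eta$ of $\mathsf M$ in operator norm. Let $\chi$ be smooth, positive on $(-\infty,-\eta)$ and zero elsewhere. Then $\mathsf A=\chi(\mathsf M')$ is smooth and has rank at least $k+2$. The form $\mathsf M$ is negative definite on its range.

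Locally in $b$, choose $k+2$ independent rows of $\mathsf A(b)$. The pairs $(b,c)$ for which these rows annihilate $c$ form a manifold of dimension $N-1$. So the union of the kernels of the $\mathsf A(b)$ is a null set in $\mathbb R^N$. Choose $c$ outside it, and put $\nu=\mathsf Ac/\|\mathsf Ac\|_2$. ∎

For $b\in\mathcal M$, let $v_i=\phi(\theta_i^1(b))-\phi(\theta_i^0(b))$, so that $\|v_i\|\le2$. For $\alpha\in[0,1]^N$, define
$$z_b(\alpha)=\hat y(\boldsymbol\theta^0(b))+\frac1N\sum_i\alpha_iv_i,\qquad H(\alpha)=\sum_i\alpha_i(1-\alpha_i),$$
$$E_b(\alpha)=\|z_b(\alpha)-f\|^2+\frac{9H(\alpha)}{N^2}.$$
Start from $\alpha(b,t)=t\mathbf 1$. By convexity of the loss,
$$E_b(t\mathbf 1)\le(1-t)R_N^f(\boldsymbol\theta^0)+tR_N^f(\boldsymbol\theta^1)+\frac9{4N}.$$

**Step 1. A direction.** Put $H_0=k/2+3$ and $\eta=1/(36N^4)$. Given a continuous $\alpha(b,t)$, write $\beta_i=\alpha_i(1-\alpha_i)\nu_i$ for $\nu\in\mathbb R^N$. Consider the quadratic form
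$$q(\nu)=\Big\|\sum_i\beta_iv_i\Big\|^2-9\|\beta\|_2^2+\frac{\|\nu\|_2^2}{2N^2}+\frac{\langle\nabla H,\beta\rangle^2+\langle\nabla E_b,\beta\rangle^2}{\eta^2}.$$

Suppose $H\ge H_0$. Then $I=\{i:\alpha_i(1-\alpha_i)\ge1/N\}$ has at least $4(H_0-1)=2k+8$ elements. The Gram matrix of $(v_i)_{i\in I}$ has trace at most $4|I|$, so at least $k+4$ of its eigenvalues are at most $8$. Take $\beta$ in the span of the corresponding eigenvectors and orthogonal to the two gradients, with $\nu$ supported on $I$. Then $\|\nu\|_2\le N\|\beta\|_2$, so $q(\nu)\le-\|\beta\|_2^2/2$. Thus $q$ has at least $k+2$ negative eigenvalues.

By Lemma 7.1, there is a continuous unit $\nu$ with $q(\nu)<0$ on $\{(b,t):H\ge H_0\}$. Since $\|\beta\|_2\le1/4$, it satisfies
$$\Big\|\sum_i\beta_iv_i\Big\|^2\le9\|\beta\|_2^2,\qquad\|\beta\|_2^2\ge\frac1{18N^2},\qquad|\langle\nabla H,\beta\rangle|,\ |\langle\nabla E_b,\beta\rangle|\le\eta.$$

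**Step 2. Iteration.** Replace $\alpha$ by $\alpha+\min\{1,(H-H_0)_+\}\,\beta$. The new map is continuous, takes values in $[0,1]^N$, and is unchanged at $t=0,1$.

Expanding the quadratic functions $E_b$ and $H$ shows that each increases by at most $\eta$. Where $H\ge H_0+1$, the function $H$ decreases by at least $1/(36N^2)$. Initially $H\le N/4$. After $9N^3$ repetitions, $H\le H_0+2$ everywhere, and $E_b$ has increased by at most $1/(4N)$.

**Step 3. Actual neurons.** Let $\kappa$ be continuous, equal to $0$ on $[0,1/3]$ and to $1$ on $[2/3,1]$. Set
$$\theta_i^t=(1-\kappa(\alpha_i))\,\theta_i^0+\kappa(\alpha_i)\,\theta_i^1.$$
In each of the three ranges of $\alpha_i$, we have $\|\phi(\theta_i^t)-\phi(\theta_i^0)-\alpha_iv_i\|\le9\alpha_i(1-\alpha_i)$. Hence $\|\hat y(\boldsymbol\theta^t)-z_b(\alpha)\|\le9H/N$. The loss is $6$-Lipschitz, so the total excess is at most
$$\frac{10}{4N}+\frac{54(k/2+5)}N\le\frac{28(k+10)}N.\qquad∎$$

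## 8 Proofs for the examples

### 8.1 Upper bounds

If $\phi$ is $L$-Lipschitz on a ball of radius $r$, the image of that ball has covering numbers at most $(1+2Lr/\eta)^D$ at scale $\eta$. Dudley's entropy integral then gives $D_*\le CD\log(2+Lr)$. This covers the ReLU example and the activation of Theorem 2.

Sigmoidal units form a VC-subgraph class of index at most $d+3$. Their covering numbers are therefore at most $(C/\eta)^{Cd}$ in every $L^2(\mathbb P_x)$ [VW96, Section 2.6], and Dudley's integral gives $D_*\le Cd$.

For a sample of size $n$, let $P$ be evaluation at the sample points, so that $\gamma(P)=0$. All the upper bounds of Section 2 now follow from Theorem 3.

### 8.2 Continuous selection

Combining continuous selection with the Borsuk–Ulam theorem is a classical method in approximation theory [DHM89]. There it bounds the number of parameters $ND$. We use it to bound the number of neurons.

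**Lemma 8.1.** *Let $\delta>\delta_N$ and $\eta>0$. Assign a network $\boldsymbol\theta^b$ to each point $b$ of a compact metric space, in any way. There is a continuous map $b\mapsto\boldsymbol s(b)\in(\mathbb R^D)^N$ such that, for all $b$ and all targets $f$,*
$$R_N^f(\boldsymbol s(b))\le\delta+\sup\{R_N^f(\boldsymbol\theta^{b'}):\operatorname{dist}(b,b')<\eta\}.$$

*Proof.* Take $\Phi$ as in (1), and a finite partition of unity $(\mu_j)$ subordinate to $\eta$-balls with centers $b_j$. Choose $\omega_j\in\Omega$ with $\Phi(\omega_j)=\boldsymbol\theta^{b_j}$, and set $\boldsymbol s(b)=\Phi(\sum_j\mu_j(b)\omega_j)$. The bound follows from (1) and the convexity of $g_f$. ∎

### 8.3 Proof of Theorem 1: Lower bound

For $u\in\mathbb S^{d-1}$, write $t=\langle u,x\rangle$, and let $t_0$ satisfy $\mathbb P(|t|<t_0)=1/2$. Define
$$e_u=\operatorname{sign}(|t|-t_0),\qquad\zeta_u=\tfrac12\big[\operatorname{sign}(t-t_0)+\operatorname{sign}(-t-t_0)\big]=\tfrac12(e_u-1).$$
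The target $f_u=\zeta_u+e_u$ takes the values $1$ and $-2$. It is continuous and even in $u$. Since $\|e_u\|=1$ and $\langle e_u,\zeta_u\rangle=1/2$,
$$\|z-f_u\|^2=\|z-\zeta_u\|^2+2-2\langle e_u,z\rangle.\tag{4}$$

With large weights, let $\lceil N/2\rceil$ neurons approximate $\operatorname{sign}(t-t_0)$, and let the others approximate $\operatorname{sign}(-t-t_0)$. Both functions have inner product $1/2$ with $e_u$. By (4),
$$\inf R_N^{f_u}\le1+\frac1{2N^2}.$$

Conversely, the conditional expectation of any neuron given $t$ is monotone, with values in $[-1,1]$. Let $\mu_-,\mu_0,\mu_+$ be its averages on $\{t<-t_0\}$, $\{|t|<t_0\}$ and $\{t>t_0\}$. Then $\mu_0$ lies between the other two, so
$$\langle e_u,\phi(\theta)\rangle=\tfrac14(\mu_++\mu_--2\mu_0)\le\tfrac12.$$
If $\langle w,u\rangle=0$, the neuron is independent of $t$, and this inner product is zero.

Fix $\delta>\delta_N$. Apply Lemma 8.1 on projective space to near-minimizers of $R_N^{f_u}$, using a slightly smaller $\delta$ and a small $\eta$. We obtain a continuous even map $\boldsymbol s$ on $\mathbb S^{d-1}$ with
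$$R_N^{f_u}(\boldsymbol s(u))\le1+\frac1{2N^2}+\delta.$$

Let $k=\min(N,d-1)$, and let $w_i(u)$ be the weight vectors of $\boldsymbol s(u)$. The map $u\mapsto(\langle w_i(u),u\rangle)_{i\le k}$ is odd, so it has a zero. At that zero, $\langle e_u,\hat y(\boldsymbol s(u))\rangle\le(1-k/N)/2$, and (4) gives a risk of at least $1+k/N$. Therefore
$$\delta\ge\frac kN-\frac1{2N^2}\ge\frac k{2N}.\qquad∎$$

### 8.4 Proof of Theorem 2: Lower bound

**Step 1. The activation.** Let $j=\lceil(N/D)^{2/3}\rceil$ and $m=jD$. Let $x=(\epsilon,i)$ be uniform on $\{\pm1\}^j\times\{1,\dots,D\}$. Consider the mean-zero functions
$$h_{l,s}(x)=\epsilon_ls_i,\qquad l\le j,\quad s\in\{\pm1\}^D.$$
There are $j2^D\le4^D$ of them. By a volume comparison, we can index them as $h_a$ by centers $a$ in the ball of radius $16$ in $\mathbb R^D$, at mutual distances greater than $4$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Set
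$$\sigma_*(x;\theta)=\frac12\sum_a\chi\Big(\frac{\|\theta-a\|_2}2\Big)h_a(x)+\frac12\Big[1-\sum_a\chi(\|\theta-a\|_2)\Big].$$
The balls of radius $2$ about the centers are disjoint, so $\sigma_*$ has the stated regularity. Also $\phi(a)=h_a/2$.

Call a neuron *settled* if it lies within distance $1$ of a center. Every neuron has non-negative mean, and an unsettled neuron has mean $1/2$. The centered part of a neuron is $\tau h_a/2$ for some $a$ and some $\tau\in[0,1]$, with $\tau=1$ if the neuron is settled.

**Step 2. A sphere of functions.** For $v\in[-1,1]^{j\times D}$, the function $\zeta_v(x)=\frac1{2j}\sum_l\epsilon_lv_{li}$ belongs to $\mathcal K$. It satisfies $\|\zeta_v\|^2=\|v\|_2^2/(4j^2D)$.

Let $r=\lfloor m/2\rfloor$. Identify $u\in\mathbb S^r$ with the polynomial of degree at most $r$ having coefficients $u$, and evaluate it at $m$ fixed distinct points. At most $r$ values vanish. Divide the values by the $(r+1)$-th smallest absolute value, and truncate them to $[-1,1]$.

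This defines an odd continuous map $v(u)$ with at least $m/2$ entries equal to $\pm1$. Writing $\zeta_u=\zeta_{v(u)}$, we have
$$\zeta_{-u}=-\zeta_u,\qquad\|\zeta_u\|\ge(8j)^{-1/2}.$$

**Step 3. A continuous approximation.** By independent sampling, each $\zeta_u$ is within $N^{-1/2}$ of a network. Apply Lemma 8.1 to these networks.

For a given $u$, let $e$ be the unit vector in the direction of $\hat y(\boldsymbol s(u))-\zeta_u$, chosen arbitrarily if this difference vanishes. Using the target $f=\zeta_u-e$, we obtain
$$\big(1+\|\hat y(\boldsymbol s(u))-\zeta_u\|\big)^2\le\big(1+N^{-1/2}+o(1)\big)^2+\delta,$$
where $o(1)\to0$ uniformly in $u$ as $\eta\to0$. Hence, for every $\rho>\delta_N/2+N^{-1/2}$, there is a continuous $\boldsymbol s$ with $\|\hat y(\boldsymbol s(u))-\zeta_u\|\le\rho$ for all $u$.

**Step 4. Counting unsettled neurons.** Since $\zeta_u$ has mean zero, $\boldsymbol s(u)$ has at most $k=\lfloor2N\rho\rfloor$ unsettled neurons. The centered part $z(u)$ of $\hat y(\boldsymbol s(u))$ therefore lies in a fixed finite union $\mathcal Z$ of affine subspaces of dimension at most $k$. The set $\mathcal Z-\mathcal Z$ lies in finitely many linear subspaces of dimension at most $2k+1$.

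Suppose $2k+1\le r$. Then a generic linear map to $\mathbb R^r$ is injective on $\mathcal Z$. By the Borsuk–Ulam theorem, $z(u)=z(-u)$ for some $u$. This function is within $\rho$ of both $\zeta_u$ and $-\zeta_u$, so
$$\rho\ge(8j)^{-1/2}\ge\tfrac14(D/N)^{1/3}.$$

Otherwise $2k\ge r$, and
$$\rho\ge\frac r{4N}\ge\frac m{12N}\ge\tfrac1{12}(D/N)^{1/3}.$$

It follows that $\delta_N/2+N^{-1/2}\ge\frac1{12}(D/N)^{1/3}$. Since $N\ge D\ge576$, we have $N^{-1/2}\le\frac1{24}(D/N)^{1/3}$. This proves the lower bound. ∎
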